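\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{corollary}{{\sc Corollary}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\CAP}{\mathrm{CAP}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\pf}[1]{\medskip\noindent\textsc{#1.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Statistical Inference for the Accuracy Ratio of Additive Scores without an Additive Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

Generalized additive models are fitted by likelihood, but as rating scores they are judged by the cumulative accuracy profile (CAP) and the accuracy ratio (AR). We ask whether Stone's dimensionality reduction principle holds for these criteria when the model is wrong. The classical argument cannot work: if an additive score maximizes the AR and has a square integrable density, then the default probability is a function of that score. The principle is nevertheless true. When the joint density has smoothness $s$ in each of $d$ predictors, the CAP curves of all measurable additive scores can be estimated simultaneously, and their best AR can be attained, with error of order $\sqrt d\,n^{-s/(2s+1)}$. This is the minimax rate in both $n$ and $d$, even for a correctly specified logistic additive model. It follows from a bound for arbitrary families of sets, which gives Stone's exponent for every semialgebraic combination of arbitrary functions of few variables. In polynomial time we attain the exponent $s/(2s+\lceil d/2\rceil)$. For even $d$ this is optimal unless noisy XOR can be solved below its conjectured threshold.

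\section{Introduction}

A generalized additive model (GAM) relates a response $Y$ to predictors $X=(X_1,\ldots,X_d)$ through
\begin{equation}
\E(Y|X)=b'\Big\{\sum\nolimits_{\alpha=1}^d m_\alpha(X_\alpha)\Big\}, \label{gam}
\end{equation}
see \cite{HT}. In credit scoring $Y=1$ marks a default, $b'$ is the logistic function, and firms are ranked by the fitted sum. Liu, H\"ardle and Zhang \cite{LHZ} use simultaneous confidence corridors (SCCs) to replace some components by linear terms. They then compare the resulting scores by the accuracy ratio (AR), the normalized area under the cumulative accuracy profile (CAP). Their theory assumes Model (\ref{gam}), but their goal, an additive score with a high AR, makes sense without it. The distinction matters: in Example 1 the best logistic additive fit has AR zero, while another additive score has AR close to one.

The statistical case for additive scores is the dimensionality reduction principle of Stone \cite{S85,S86,S94}. It says that a predictor built from $s$-smooth functions of at most $a$ variables can be estimated at the rate $n^{-s/(2s+a)}$ in any dimension. Stone allows the model to be wrong. However, he needs a concave criterion, and he assumes that its best additive maximizer is smooth. Extensions to unknown links and to compositions \cite{HM,SH} assume a correct model with smooth components. For ranking criteria there are results for linear scores \cite{Sherman}, for classes of finite Vapnik--Chervonenkis (VC) dimension \cite{CLV}, and for additive scores drawn from a dictionary \cite{GR}. These give no rate for the gap to the best additive score unless that score is assumed to be regular. One-dimensional rates for multivariate densities are known under low-rank assumptions \cite{VL,CKT}. Closest in spirit to our approach are estimation in the cut norm, which is uniform over product sets \cite{KV}, and the reduction of learning under product distributions to grids \cite{HY}.

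In this paper we first show that, for the AR, assuming a regular best additive score amounts to assuming the model. We then prove the principle without that assumption. The scores are only measurable, and smoothness is required of the joint density alone. Additive scores have infinite VC dimension, and one of them ranks any sample perfectly. Yet all their CAP curves admit one SCC with half-width of order $\sqrt d\,n^{-s/(2s+1)}$, and their best AR can be attained within the same error. Neither order can be improved when Model (\ref{gam}) is true, so misspecification costs nothing in the minimax rate. The main idea is to write Lebesgue measure as an average of exact quadrature rules on product grids. On a grid with $N$ points per axis, an arbitrary additive score has only $dN$ parameters. Finally, we show that half of the dimension can be removed in polynomial time, and that removing more would refute a standard hardness conjecture.

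Section 2 gives the notation and assumptions. Section 3 concerns the oracle score. Section 4 contains the estimators, the corridors, the lower bounds and the computational results. Section 5 has two examples, and the Appendix has the proofs.

\section{Model assumptions}

Let $X\in[0,1]^d$ and $Y\in\{0,1\}$, with $\Pr(Y=y,X\in dx)=f_y(x)\,dx$. Write $f=f_0+f_1$, $\eta=f_1/f$ and $p=\Pr(Y=1)$. Norms $\|\cdot\|_r$ and inner products refer to Lebesgue measure. The additive scores are
\[
\cS=\Big\{S(x)=\sum\nolimits_{\alpha=1}^d m_\alpha(x_\alpha):\ m_\alpha:[0,1]\to\mathbb R\text{ Borel}\Big\}.
\]
As in \cite{LHZ}, low scores indicate default. For $u\in[0,1]$ let $g_{S,u}=1\{S<t\}+\theta1\{S=t\}$, with $t\in[-\infty,\infty]$ and $\theta\in[0,1]$ chosen so that $\E g_{S,u}(X)=u$. Then $\CAP_S(u)=\E\{Yg_{S,u}(X)\}/p$, and
\begin{align}
\AR(S)=\frac{2\int_0^1\CAP_S(u)\,du-1}{1-p}
&=\frac{\iint\sign\{S(x')-S(x)\}f_1(x)f_0(x')\,dx\,dx'}{p(1-p)}\notag\\
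&=\frac{\E\{\eta(X)R_S(X)\}}{p(1-p)}. \label{ar}
\end{align}
Here $R_S(x)=\E\,\sign\{S(X)-S(x)\}$, so that $|R_S|\le1$ and $\E R_S(X)=0$. The same definitions apply to nonadditive scores. They also apply to randomized scores, which depend on an independent auxiliary variable drawn for each firm. Our target is
\[
\AR^*=\sup\nolimits_{S\in\cS}\AR(S).
\]

Fix $s>0$, $L>0$, $M\ge1$ and $p_0\in(0,1/2)$, and put $q=\lceil s\rceil$. Let $\Pi_{k,\alpha}$ be the orthogonal projection, in the variable $x_\alpha$, onto piecewise polynomials of degree less than $q$ on $k$ equal intervals. The assumptions are as follows.

\begin{enumerate}
\item[(A1)] \textit{The $n\ge2$ observations are independent copies of $(X,Y)$, and $p_0\le p\le1-p_0$.}
\item[(A2)] \textit{The design density satisfies $f\le M$.}
\item[(A3)] \textit{$\|f_y-\Pi_{k,\alpha}f_y\|_2\le Lk^{-s}$ for $y=0,1$, all $1\le\alpha\le d$ and all $k\ge1$.}
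\end{enumerate}

Denote this class of distributions by $\cP$. Assumption (A3) holds if $f_0$ and $f_1$ lie in a fixed H\"older ball of order $s$ in each variable separately. We need no mixed derivatives, no lower bound on $f$, no margin condition and no structure of $\eta$. Unlike the usual GAM assumptions, (A3) asks for a smooth design density. Theorem \ref{lower}(iii) shows that smoothness of $\eta$ alone is not enough.

Constants $c,C$ depend only on $(s,L,M,p_0)$, and also on $d$ in statements where $d$ is fixed. Put
\[
\varepsilon_n=\min\big\{1,\ \sqrt d\,n^{-s/(2s+1)}\big\}.
\]

\section{Oracle scores}

An oracle who knows the distribution would use a maximizer of the AR over $\cS$. The usual plan is to assume that this maximizer is smooth and to approximate it by splines. The first theorem shows what such an assumption entails. It uses only that $X$ has a density and that $0<p<1$.

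\begin{theorem}\label{rigid}
Suppose that $S\in\cS$ satisfies $\AR(S)=\AR^*$ and that $S(X)$ has a square integrable density. Then $\eta(X)=G\{S(X)\}$ almost surely for some Borel function $G$.
\end{theorem}

Thus Model (\ref{gam}) holds exactly, with the components of $S$ and some link. Under (A2) the density condition is met if one component is continuously differentiable with nonvanishing derivative. In particular it is met by every partially linear score with a nonzero slope. It is also met if two components are $C^2$ with only nondegenerate critical points, since each of them then has a density in $L^{4/3}$.

The reason for the theorem is as follows. Suitably rounding the components to a lattice of step $h$ changes the AR by $o(h)$. It also creates ties with probability of order $h$, and these can be broken additively. This gives a gain of order $h$ unless $\eta$ is constant on the level sets of $S$. A theory that allows misspecification therefore cannot rely on a regular oracle score. From now on we do not even assume that a maximizer exists.

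\section{Spline estimators}

Let $\cA$ be any nonempty family of Borel subsets of $[0,1]^d$, and define
\[
\|g\|_{\cA}=\sup\nolimits_{A\in\cA}\Big|\int_Ag(x)\,dx\Big|.
\]
The trace of $A$ on a product grid with nodes $z_{\alpha j}\in[0,1]$, $1\le j\le N$, is the set
\[
\big\{(j_1,\ldots,j_d)\in\{1,\ldots,N\}^d:\ (z_{1j_1},\ldots,z_{dj_d})\in A\big\}.
\]
Let $\cA_N$ consist of the traces of all $A\in\cA$ on all such grids. Let $V(N)$ be the larger of $1$ and the VC dimension of $\cA_N$.

Put $\Pi=\Pi_{k,1}\cdots\Pi_{k,d}$. Let $\cV$ be its range, a tensor product spline space, and let $K(x,z)$ be its kernel. The projection estimator is
\[
\tilde f_y=n^{-1}\sum\nolimits_{i=1}^n1\{Y_i=y\}K(X_i,\cdot).
\]

\begin{theorem}\label{general}
There is a universal constant $C_0$ such that, under Assumptions (A1)--(A3), the following hold for every $\cA$ and every $k\ge1$, with $V=V(2qk)$.

(i) For $y=0,1$,
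\[
\E\|\tilde f_y-f_y\|_{\cA}\le L\sqrt d\,k^{-s}+C_0q^d\sqrt{V/n}.
\]

(ii) For every $\gamma\in(0,1)$ there is an estimator $(\hat f_0,\hat f_1)$ with values in $\cP$ such that, with probability at least $1-\gamma$,
\[
\max_y\|\hat f_y-f_y\|_{\cA}\le2L\sqrt d\,k^{-s}+C_0\sqrt{M\{V+\log(n/\gamma)\}/n}.
\]
\end{theorem}

The number $k^d$ of cells may far exceed $n$. In that case $\tilde f_y$ is useless as a pointwise estimate, but it can still integrate correctly over every set in $\cA$. Part (ii) removes the factor $q^d$.

\begin{corollary}\label{principle}
Let $d$ be fixed. If $V(N)=O(N^a)$ and $k=\lceil n^{1/(2s+a)}\rceil$, then $\E\|\tilde f_y-f_y\|_{\cA}=O(n^{-s/(2s+a)})$ uniformly over $\cP$. The condition holds in the following cases.

(i) The family $\cA$ consists of the sets
\[
\big\{x:\ (m_1(x_{I_1}),\ldots,m_J(x_{I_J}))\in\Gamma\big\}.
\]
Here $\Gamma\subset\mathbb R^J$ is a fixed semialgebraic set, each $I_l$ is a fixed set of at most $a$ coordinates, and the $m_l$ range over all Borel functions.

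(ii) $V(t)<t^d$ for some integer $t$, and $a=d-t^{1-d}$.
\end{corollary}

Case (i) is Stone's principle with no model and no restriction on the components. An empty $I_l$ gives a free real parameter. So the case covers interactions, products, and trees or ReLU networks of fixed size applied to arbitrary transformations of the predictors.

Case (ii) gives a dichotomy for families that are closed under preimages by coordinatewise Borel maps. If $V(N)=N^d$ for all $N$, such a family contains every union of grid cells, and $\|\cdot\|_{\cA}$ is equivalent to $\|\cdot\|_1$. Otherwise it misses some finite pattern, and the rate $n^{-s/(2s+d)}$ improves by a power of $n$.

In the rest of this section $\cA=\{\{S\le0\}:S\in\cS\}$. Take $k=\lceil n^{1/(2s+1)}\rceil$ and $\gamma=1/n$ in Theorem \ref{general}(ii). Compute $\widehat{\CAP}_S$ and $\widehat{\AR}(S)$ under the estimated distribution, and let $\hat S\in\cS$ maximize $\widehat{\AR}$ within $1/n$.

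\begin{theorem}\label{scc}
Under Assumptions (A1)--(A3), for all $n$ and $d$, each of the following holds with probability at least $1-C/n$.

(i) The corridors $\widehat{\CAP}_S\pm C\varepsilon_n$ cover all additive CAP curves:
\[
\sup_{S\in\cS}\ \sup_{0\le u\le1}\big|\widehat{\CAP}_S(u)-\CAP_S(u)\big|\le C\varepsilon_n.
\]

(ii) $\AR(\hat S)\ge\AR^*-C\varepsilon_n$ and $|\widehat{\AR}(\hat S)-\AR^*|\le C\varepsilon_n$.

(iii) One randomized score $S^\circ$, computed from the sample and not necessarily additive, satisfies
\[
\CAP_{S^\circ}(u)\ge\sup\nolimits_{S\in\cS}\CAP_S(u)-C\varepsilon_n\quad\text{for all }u\in[0,1].
\]
\end{theorem}

Part (i) applies to an additive score chosen from the same data in any way, for instance after inspecting plots of fitted components. It also gives simultaneous intervals for the best AR among linear, partially linear and additive scores. The corridor requires known $(s,L,M,p_0)$, and its constant is conservative. Its order is optimal by the next theorem.

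\begin{theorem}\label{lower}
Let $\check S$ be any score computed from the sample, additive or not.

(i) For each $\gamma\in(0,1)$ there are $c_\gamma>0$ and $n_\gamma$, free of $d$ and $\check S$, with the following property. For $n\ge n_\gamma$, some member of $\cP$ with uniform design obeys the logistic Model (\ref{gam}) and satisfies
\[
\Pr\{\AR(\check S)\le\AR^*-c_\gamma\varepsilon_n\}\ge1-\gamma.
\]
Any corridor for all additive CAP curves with half-width less than $c_\gamma\varepsilon_n/8$ has coverage at most $\gamma$ for some such distribution.

(ii) If $d\ge2$, every estimator of the number $\AR^*$ errs by at least $cn^{-s/(2s+1)}$ with probability at least $1/3$ for some member of $\cP$.

(iii) Let $d\ge2$ be fixed. Replace (A2) and (A3) by $1/2\le f\le3/2$ and the inequality in (A3) for $\eta$ alone. Then, for large $n$, the supremum of $\AR^*-\E\,\AR(\check S)$ over this class is at least $cn^{-s/(2s+d)}$.
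\end{theorem}

The scores in Theorem \ref{scc} are found by exhaustive search. To describe what is possible in polynomial time, consider the $d$-partite noisy XOR problem. Signs $\xi_{\alpha j}$, $\alpha\le d$, $j\le k$, are drawn uniformly. One observes $m$ independent pairs $(J,Z)$, where $J$ is uniform on $\{1,\ldots,k\}^d$ and $Z=\pm1$. The task is to test $\E(Z|J)=0$ against $\E(Z|J,\xi)=\delta\prod_\alpha\xi_{\alpha J_\alpha}$. It is conjectured that no polynomial-time test is consistent if $m\delta^2\le k^{d/2-c}$ for some $c>0$. See \cite{BH} for the symmetric form of this conjecture and its relation to tensor PCA.

\begin{theorem}\label{compute}
Let $d\ge2$ be fixed.

(i) There is a randomized score $S^\circ$, computed and evaluated in time polynomial in $n$, such that under Assumptions (A1)--(A3), with probability at least $1-C/n$,
\[
\CAP_{S^\circ}(u)\ge\sup_{S\in\cS}\CAP_S(u)-C\Big(\frac{\log^3n}{n}\Big)^{s/(2s+\lceil d/2\rceil)}\quad\text{for all }u\in[0,1].
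\]
Hence $\AR^*-\AR(S^\circ)$ is at most of the same order.

(ii) Let $a>s/(2s+d/2)$. Suppose that a score computed and evaluated in polynomial time has AR at least $\AR^*-n^{-a}$, with probability tending to one uniformly over $\cP$. Then the noisy XOR conjecture above is false.
\end{theorem}

For $d=2$, Stone's rate is thus attained in polynomial time up to logarithms. For $s=2$ and eight predictors, as in the data of \cite{LHZ}, the minimax exponent is $2/5$. The polynomial-time exponent is $1/4$, subject to the conjecture, and the exponent for estimating $\eta$ is $1/6$.

Theorem \ref{compute} leaves two questions open. For odd $d$ there is a gap between $d/2$ and $\lceil d/2\rceil$. Also, the score in part (i) competes with all additive scores but need not be additive itself.

\section{Examples}

\subsection{Example 1}

A likelihood fit can lose almost the whole AR. Let $d=2$ and $0<\tau<1/4$. Let $\varphi$ be a smooth $1$-periodic function whose restriction to $[0,1]$ is a density supported in $(0,\tau)$. Put
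\[
f_1(x)=\varphi(x_1+x_2)/2,\qquad f_0(x)=\varphi(x_1+x_2-\tau)/2.
\]
Each predictor is uniform in both classes. Hence the zero function solves the population likelihood equations of the logistic GAM. By strict concavity it is the best fit, and its AR is $0$. On the other hand, $X_1+X_2<1+\tau$ for all defaulters, while $X_1+X_2>1+\tau$ for a fraction at least $1-2\tau$ of solvent firms. So $\AR^*\ge1-4\tau$, and Theorem \ref{scc} attains $\AR^*$ at the univariate rate.

\subsection{Example 2}

A single interaction can make every partially linear score suboptimal. Let $X$ be uniform on $[0,1]^2$ and $\eta(x)=1/2+(x_1-1/2)(x_2-1/2)$. Suppose that $S=\beta x_1+m_2(x_2)$, with $\beta\ne0$, maximizes the AR over $\cS$. By Theorem \ref{rigid}, $\eta=G(S)$ almost everywhere. So for almost every $x_2$, the function $G$ agrees almost everywhere on an interval of length $|\beta|$ with an affine function of slope $(x_2-1/2)/\beta$. Two of these uncountably many intervals overlap in a set of positive length. Their slopes differ, which is a contradiction.

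\section{Appendix}

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}

\subsection{Preliminaries}

The $\Pi_{k,\alpha}$ are commuting orthogonal projections. Hence $I-\Pi\le\sum_\alpha(I-\Pi_{k,\alpha})$, and (A3) gives
\begin{equation}
\|f_y-\Pi f_y\|_{\cA}\le\|f_y-\Pi f_y\|_2\le L\sqrt d\,k^{-s}. \label{bias}
\end{equation}
We use two known facts.

\begin{enumerate}
\item[(F1)] (\cite{Haussler}) Let a family of sets have VC dimension at most $V$, where $V\ge1$, and let $\omega$ be a probability measure. For $0<t\le1$, a subfamily with pairwise distances $\omega(B\triangle B')>t$ has at most $e(V+1)(2e/t)^V$ members. By Dudley's entropy bound, independent copies of a pair $(W,J)$ with $|W|\le1$ then satisfy
\[
\E\sup_B\Big|n^{-1}\sum\nolimits_iW_i1\{J_i\in B\}-\E W1\{J\in B\}\Big|\le C_0\sqrt{V/n}.
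\]
\item[(F2)] Let $1\le\tau\le n/16$. Form $\lceil8\tau\rceil$ disjoint blocks of equal and maximal size from $n$ independent copies of a variable with variance $\sigma^2$. By the inequalities of Chebyshev and Hoeffding, the median of the block means is within $9\sigma\sqrt{\tau/n}$ of the mean with probability at least $1-e^{-\tau}$.
\end{enumerate}

The next lemma rests on the classical description of extreme points of moment sets, see \cite{Winkler}.

\begin{lemma}\label{quad}
There is a random probability measure $\omega=\omega_1\otimes\cdots\otimes\omega_d$, with each $\omega_\alpha$ supported on at most $N=2qk$ points, such that
\[
\int g^2d\omega=\|g\|_2^2\ \text{ for all }g\in\cV,\qquad
\E_\omega\int g\,d\omega=\int g\,dx\ \text{ for all bounded Borel }g.
\]
\end{lemma}

\pf{Proof} Consider the probability measures on $[0,1]$ whose moments of orders $0,\ldots,2q-2$ are those of Lebesgue measure. They form a weakly compact, metrizable, convex set. An extreme point is supported on at most $2q-1$ points. Otherwise there would be $2q$ disjoint sets of positive mass, and the measure could be rescaled on them in two opposite directions without changing the $2q-1$ moments. By Choquet's theorem, Lebesgue measure is the mean of a random extreme point. Almost surely this point has no mass at $0$ or $1$.

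Place a rescaled copy of it, with mass $1/k$, on each of the $k$ intervals. Do this independently for each axis. Independence gives the second identity. The first holds because on every cell $g^2$ is a polynomial of degree at most $2q-2$ in each variable. \done

Number the atoms of each $\omega_\alpha$ from $1$ to $N$, adding nodes of weight zero if necessary. A set $B\subset\{1,\ldots,N\}^d$ can then be read as a set of grid points. The second identity gives, for all bounded Borel $g$,
\begin{equation}
\|g\|_{\cA}=\sup_{A\in\cA}\Big|\E_\omega\int_Ag\,d\omega\Big|\le\E_\omega\max_{B\in\cA_N}\Big|\int_Bg\,d\omega\Big|. \label{key}
\end{equation}

\subsection{Oracle scores}

\pf{Proof of Theorem \ref{rigid}}
\textit{Step 1: randomizing the components cannot beat $\AR^*$.}
Let $\bar S=\sum_\alpha\bar m_\alpha(X_\alpha,U_\alpha)$, where the $U_\alpha$ are independent uniform variables, independent of $(X,Y)$. Divide each axis into $T$ equal intervals, and let $f_y^T$ be the average of $f_y$ over the resulting cells. On each interval $I$ choose a measure preserving Borel map $x\mapsto(a(x),u(x))$ from $I$ to $I\times[0,1]$. Put
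\[
S_T(x)=\sum\nolimits_\alpha\bar m_\alpha\{a(x_\alpha),u(x_\alpha)\}.
\]
Then $S_T\in\cS$. Under $(f_0^T,f_1^T)$ the pairs $(S_T,Y)$ and $(\bar S,Y)$ have the same law. Since $f_y^T\to f_y$ in $L^1$, (\ref{ar}) gives $\AR(S_T)\to\AR(\bar S)$. Hence $\AR(\bar S)\le\AR^*$.

\textit{Step 2: a rounding that commutes with addition.}
We use band-limited noise, as in quantization theory \cite{WKL}. Let $\nu$ be an even Schwartz probability density such that $\int e^{2\pi itu}\nu(u)\,du$ has compact support in $|t|<1/2$. The normalized square of the Fourier transform of a narrow, smooth, even bump is an example.

By Poisson summation, the sum of a Schwartz function over a translate of $\mathbb Z$ equals its integral if its spectrum lies in $(-1,1)$. So the masses $\nu(z-v)$, $z\in\theta+\mathbb Z$, define a probability law $Q_\nu(v,\theta)$. If $\nu'$ is another such density, apply the same fact to $z\mapsto\nu(z-v)\nu'(w-z-v')$. This gives
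\begin{equation}
Q_\nu(v,\theta)*Q_{\nu'}(v',\theta')=Q_{\nu*\nu'}(v+v',\theta+\theta'). \label{conv}
\end{equation}
The density $\nu*\nu'$ is again of the same kind.

Let $\nu_*$ be the $2d$-fold convolution of $\nu$, and define
\[
D(u,\theta)=\sum\nolimits_{z\in\theta+\mathbb Z}\{\sign(z)-\sign(u)\}\nu_*(z-u).
\]
Only terms with $|z-u|\ge|u|$ contribute. So the sum of the absolute values of the terms is $O\{(1+u^2)^{-1}\}$, uniformly in $\theta$. Put $\sigma(\theta)=\int D(u,\theta)\,du$. This function is $1$-periodic and odd. Let $W$ have density $\nu_*$. Then $W$ has mean zero and a uniform fractional part. Hence, for $0<\theta<1$,
\[
\sigma(\theta)=\E\sum\nolimits_{z\in\theta+\mathbb Z}\{\sign(z)-\sign(z-W)\}=2\E(\lfloor W-\theta\rfloor+1)=1-2\theta.
\]
So $\sigma$ has the Fourier series $\sum_{l\ne0}e^{2\pi il\theta}/(\pi il)$.

\textit{Step 3: the first variation.}
For a Borel set $B$, let $g_y^B$ be the density of the measure $\Pr(Y=y,X\in B,S(X)\in dt)$. It is square integrable. Therefore
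\[
w_{BB'}(v)=\int g_1^B(t)g_0^{B'}(t+v)\,dt
\]
is bounded and continuous in $v$.

Take distinct product sets $B=\prod I_\alpha$ and $B'=\prod I'_\alpha$ such that, for every $\alpha$, the sides $I_\alpha$ and $I'_\alpha$ are equal or disjoint. Assign a real offset to each distinct side on each axis. For an observation with $X_\alpha\in I_\alpha\cup I'_\alpha$, let $\theta_\alpha$ be the offset of the side that contains $X_\alpha$. Otherwise draw $\theta_\alpha$ uniformly from $[0,1]$, independently for each observation and each axis. Let $\bar S$ be the sum of conditionally independent draws from $Q_\nu\{m_\alpha(X_\alpha)/h,\theta_\alpha\}$, where the $m_\alpha$ are the components of $S$ and $h>0$. This score has the form considered in Step 1.

Consider two independent observations with predictors $x$ and $x'$. By (\ref{conv}) and the evenness of $\nu$, the difference of their new scores has conditional law
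\[
Q_{\nu_*}(v/h,\theta),\qquad v=S(x')-S(x),\qquad\theta=\sum\nolimits_\alpha(\theta'_\alpha-\theta_\alpha).
\]
So its expected sign is $\sign(v)+D(v/h,\theta)$.

Let $A,A'$ run over the product sets with sides in $\{I_\alpha,I'_\alpha\}$, and let $\theta_A$ be the sum of the offsets of the sides of $A$. Pairs in $A\times A'$ contribute to $p(1-p)\{\AR(\bar S)-\AR(S)\}$ the amount
\[
\int D(v/h,\theta_{A'}-\theta_A)w_{AA'}(v)\,dv=h\,w_{AA'}(0)\,\sigma(\theta_{A'}-\theta_A)+o(h),\qquad h\to0.
\]
For all remaining pairs $\theta$ is uniform modulo $1$. Their differences $v$ also have a bounded continuous subdensity, and $\sigma$ has mean zero, so they contribute $o(h)$. Step 1 and the optimality of $S$ now give
\[
\sum\nolimits_{A,A'}w_{AA'}(0)\,\sigma(\theta_{A'}-\theta_A)\le0
\]
for all offsets. The left side is odd in the offsets, so it vanishes identically.

\textit{Step 4: conclusion.}
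As linear forms in the offsets, $l(\theta_{A'}-\theta_A)=\theta_{B'}-\theta_B$ holds only for $(l,A,A')=(1,B,B')$ and $(-1,B',B)$. Taking this Fourier coefficient gives $w_{BB'}(0)=w_{B'B}(0)$. The equality is trivial for $B=B'$. It extends to all pairs of product sets by additivity, after splitting the sides into $I_\alpha\cap I'_\alpha$, $I_\alpha\setminus I'_\alpha$ and $I'_\alpha\setminus I_\alpha$.

Take $B'=[0,1]^d$ and write $g_y=g_y^{B'}$. The equality becomes
\[
\E\big[1_B(X)\{\eta\,g_0(S)-(1-\eta)g_1(S)\}\big]=0\quad\text{for every product set }B.
\]
The integrand is integrable because $g_0,g_1\in L^2$. Hence $\eta\,g_0(S)=(1-\eta)g_1(S)$ almost surely, and the theorem holds with $G=g_1/(g_0+g_1)$. \done

\subsection{Spline estimators}

\pf{Proof of Theorem \ref{general}}
Fix $\omega$. For $B\in\cA_N\cup\{\emptyset\}$ put $\phi_B(x)=\int_BK(x,z)\,\omega(dz)$, and
\[
a_y(B)=\E[1\{Y=y\}\phi_B(X)]=\int_B\Pi f_y\,d\omega.
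\]

(i) The function $K(x,\cdot)$ is supported on the cell of $x$, which has $\omega$-mass $k^{-d}$. Lemma \ref{quad} and the Legendre basis give $\int K(x,z)^2\omega(dz)=K(x,x)\le(q^2k)^d$. Hence $\int|K(x,z)|\,\omega(dz)\le q^d$.

Given $(X,Y)$, draw a grid point $J$ with probability proportional to $|K(X,z)|\,\omega(dz)$. Put
\[
W=1\{Y=y\}\,\sign\{K(X,J)\}\int|K(X,z)|\,\omega(dz).
\]
Then $|W|\le q^d$ and $\E(W1\{J\in B\}\,|\,X,Y)=1\{Y=y\}\phi_B(X)$. Jensen's inequality and (F1) give
\[
\E\max_{B\in\cA_N}\Big|\int_B(\tilde f_y-\Pi f_y)\,d\omega\Big|\le C_0q^d\sqrt{V/n}.
\]
Average over $\omega$, and apply (\ref{key}) and (\ref{bias}).

(ii) All constants in this part are universal. We estimate $a_y$ by chaining robust mean estimators, an idea used in \cite{BM}, and then take a minimum distance estimator, as in \cite{Yatracos}.

We have $\phi_B\in\cV$ and $\langle\phi_B,g\rangle=\int_Bg\,d\omega$ for $g\in\cV$. So Lemma \ref{quad} and the Cauchy--Schwarz inequality give
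\begin{equation}
\|\phi_B-\phi_{B'}\|_2\le\rho(B,B'):=\omega(B\triangle B')^{1/2}. \label{contr}
\end{equation}
Since $\|f_y\|_2\le\sqrt M$, it follows that $|a_y(B)-a_y(B')|\le\sqrt M\rho(B,B')$ and $|a_y(B)|\le\sqrt M$.

Let $\mathcal N_0=\{\emptyset\}$. For $j\ge1$ let $\mathcal N_j$ be a maximal subfamily of $\cA_N$ with pairwise $\rho$-distances greater than $2^{-j}$. Choose it greedily in a fixed order, so that it is measurable in $\omega$. By (F1), $|\mathcal N_j|\le e^{5jV}$. Let $B_j$ be the first nearest point to $B$ in $\mathcal N_j$. Then $\rho(B,B_j)\le2^{-j}$.

Put $v=10V+\log(4n/\gamma)$ and $j_*=\lfloor n/(16v)\rfloor$. For $1\le j\le j_*$, estimate $a_y(B_j)-a_y(B_{j-1})$ by (F2) with $\tau=jv$. By (\ref{contr}) and (A2), the variance involved is at most $9M4^{-j}$. Let $\hat a_y(B)$ be the sum of these estimates, truncated to $[-\sqrt M,\sqrt M]$.

There are at most $e^{10jV}$ pairs $(B_j,B_{j-1})$. So the probability that (F2) fails for some pair, some $j$ or some $y$ is at most $2\sum_{j\ge1}e^{10jV-jv}\le\gamma/n$. If it never fails, then
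\begin{equation}
\max_{y,B}|\hat a_y(B)-a_y(B)|\le27\sqrt{Mv/n}\sum_{j\ge1}2^{-j}\sqrt j+\sqrt M\,2^{-j_*}\le C\sqrt{Mv/n}. \label{chain}
\end{equation}
By Fubini's theorem and Markov's inequality, with probability at least $1-\gamma$ the sample is such that (\ref{chain}) fails only for a set of $\omega$ of probability at most $1/n$.

For a candidate $g=(g_0,g_1)\in\cP$ define the statistic
\[
\Delta(g)=\E_\omega\max_{y,B}\Big|\hat a_y(B)-\int_B\Pi g_y\,d\omega\Big|.
\]
On the event just described, $\Delta(f_0,f_1)\le C\sqrt{Mv/n}+2\sqrt M/n$. By (\ref{contr}), $\Delta$ is continuous in $L^2$. Let $(\hat f_0,\hat f_1)$ be the first member of a fixed $L^2$-dense sequence in $\cP$ that minimizes $\Delta$ within $1/n$. By (\ref{key}),
\[
\|\Pi(\hat f_y-f_y)\|_{\cA}\le\Delta(\hat f_0,\hat f_1)+\Delta(f_0,f_1)\le2\Delta(f_0,f_1)+1/n.
\]
Apply (\ref{bias}) to both $f_y$ and $\hat f_y$. \done

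\pf{Proof of Corollary \ref{principle}}
The rate follows from Theorem \ref{general}(i).

(i) A trace is determined by $v=JN^a$ real numbers, which include the values of the $m_l$ on the grid. Membership of a grid point depends on the signs of a bounded number of polynomials of bounded degree in these numbers. By Warren's theorem, in the form given in \cite{GJ}, $m\ge v$ polynomials of degree at most $D$ in $v$ variables have at most $(8eDm/v)^v$ sign patterns. If $V\ge v$ points are shattered, then $2^V\le(C_\Gamma V/v)^v$. Hence $V=O(v)$.

(ii) A shattered set contains no $t\times\cdots\times t$ subgrid, since otherwise $V(t)=t^d$. By the theorem of Erd\H os \cite{Erdos}, a subset of $\{1,\ldots,N\}^d$ with no such subgrid has $O(N^{d-t^{1-d}})$ points. \done

From here on $\cA$ is the additive family. Define
\[
\Psi(\lambda)=\sup\nolimits_{A\in\cA}\E\{(Y-\lambda)1_A(X)\},\qquad\lambda_j=j/(n+1).
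\]
The function $\Psi$ is $1$-Lipschitz. Each $g_{S,u}$ with $S\in\cS$ is a convex combination of two monotone limits of indicators of sets in $\cA$. So linear bounds that hold for all these indicators also hold for $g_{S,u}$.

The next lemma merges rules for different costs into one score. It is a version of the online method for omniprediction in \cite{OKK,GT}.

\begin{lemma}\label{merge}
Let $g_1,\ldots,g_n:[0,1]^d\to[0,1]$ be fixed functions with $\E\{(Y-\lambda_j)g_j(X)\}\ge\Psi(\lambda_j)-\epsilon$. From $n$ observations one can construct a randomized score $S^\circ$ such that, with probability at least $1-1/n$,
\[
p\,\CAP_{S^\circ}(u)\ge p\sup\nolimits_{S\in\cS}\CAP_S(u)-\epsilon-C\sqrt{\log n/n}\quad\text{for all }u.
\]
Construction and evaluation take polynomial time, given the values of the $g_j$.
\end{lemma}

\pf{Proof} Put $\beta=\sqrt{\log n/n}$. For $i=1,\ldots,n$ in turn, define weights $w_{ij}$ proportional to $\exp(\beta\sum_{i'<i}\ell_{i'j})$ with $\sum_jw_{ij}=1$. Let $(h_{ij}(x))_{j\le n}$ be the vector of the form $(1,\ldots,1,\theta,0,\ldots,0)$, $0\le\theta\le1$, for which $\sum_jw_{ij}\{g_j(x)-h_{ij}(x)\}=0$. Put
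\[
\ell_{ij}=(Y_i-\lambda_j)\{g_j(X_i)-h_{ij}(X_i)\}\in[-1,1].
\]
If $j'$ is the position of $\theta$ at $x=X_i$, then
\[
\sum\nolimits_jw_{ij}\ell_{ij}=\sum\nolimits_jw_{ij}(\lambda_{j'}-\lambda_j)\{g_j(X_i)-h_{ij}(X_i)\}\le0,
\]
because no term is positive. Hoeffding's lemma gives $\sum_jw_{ij}e^{\beta\ell_{ij}}\le e^{\beta^2/2}$. Multiplying over $i$ yields $\sum_j\exp(\beta\sum_i\ell_{ij})\le ne^{n\beta^2/2}$. Hence $\max_j\sum_i\ell_{ij}\le\frac32\sqrt{n\log n}$.

The function $h_{ij}$ depends only on the first $i-1$ observations. Put $\bar h_j=n^{-1}\sum_ih_{ij}$. By Azuma's inequality and a union bound, with probability at least $1-1/n$,
\[
\E\{(Y-\lambda_j)\bar h_j(X)\}\ge\Psi(\lambda_j)-\epsilon',\qquad\epsilon'=\epsilon+C\sqrt{\log n/n},
\]
for all $j$. Here the expectation is over a new observation. The inequality also holds for $\bar h_0=1$ and $\bar h_{n+1}=0$.

Let $S^\circ=-\#\{1\le j\le n:U<\bar h_j(X)\}$, with $U$ uniform. Since $\bar h_j$ is nonincreasing in $j$, we have $\Pr(S^\circ\le-j\,|\,X)=\bar h_j(X)$. So the conditional mean of $g_{S^\circ,u}$ given $X$ is a convex combination of $\bar h_j$ and $\bar h_{j+1}$ for some $j$. Also $\E(Y-\lambda_j)\bar h_{j+1}\ge\E(Y-\lambda_{j+1})\bar h_{j+1}$. Therefore, for all $S\in\cS$,
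\[
\E(Y-\lambda_j)g_{S^\circ,u}\ge\Psi(\lambda_j)-\epsilon'-1/n\ge\E(Y-\lambda_j)g_{S,u}-\epsilon'-1/n.
\]
Both rules have mean $u$, so the terms with $\lambda_j$ cancel. \done

\pf{Proof of Theorem \ref{scc}}
The traces have the form $\{w\le0\}$, with $w$ in a vector space of dimension at most $dN$. Hence $V(N)\le dN$. By Theorem \ref{general}(ii) and the trivial bound $1$, with probability at least $1-1/n$,
\[
\Delta:=\max\nolimits_y\|\hat f_y-f_y\|_{\cA}\le C\varepsilon_n.
\]
Let $g$ be the threshold rule for $S$ with mean $u$ under the estimated distribution. Its true mean $u'$ satisfies $|u'-u|\le2\Delta$. Also $p\,\CAP_S(u')=\int gf_1$ is within $\Delta$ of $\int g\hat f_1=\hat p\,\widehat{\CAP}_S(u)$, where $\hat p=\int\hat f_1$. The function $p\,\CAP_S$ is $1$-Lipschitz, and $|\hat p-p|\le\Delta$. So $|\widehat{\CAP}_S(u)-\CAP_S(u)|\le4\Delta/p$, which is (i). By (\ref{ar}), $\sup_{\cS}|\widehat{\AR}-\AR|\le C\Delta$, which gives (ii).

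For (iii), compute $(\hat f_0,\hat f_1)$ from one half of the sample. For each cost $\lambda$ used in Lemma \ref{merge}, take the indicator of a set $A\in\cA$ that maximizes $\int_A\{\hat f_1-\lambda(\hat f_0+\hat f_1)\}$ within $1/n$. Apply that lemma to the other half, with $\epsilon=C\varepsilon_n$. \done

\subsection{Lower bounds}

Fix a smooth function $\psi$ supported in $(0,1)$ with $\psi(1-x)=-\psi(x)$ and $|\psi|\le1$, which attains the value $1$ at exactly one point. Put $\psi_j(x)=\psi(kx-j+1)$ for $1\le j\le k$. Below, $\kappa>0$ is a small constant.

As a function of any one variable, each $\eta$ used below stays within $a\le\kappa k^{-s}$ of a constant. Its $q$th derivative in that variable is at most $Cak^q$. Its approximation error with $k'$ intervals is therefore at most
\[
Ca\min\{1,(k/k')^q\}\le C\kappa(k')^{-s}.
\]
So the inequality in (A3) holds for $\eta$ and $1-\eta$ when $\kappa$ is small.

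The next bound is of the kind used in \cite{RZ}.

\begin{lemma}\label{info}
Let $e_1,\ldots,e_m$ be orthogonal functions with $\|e_j\|_2^2\le1/m$. Let $\xi$ be uniform on $\{\pm1\}^m$, and put $W=\sum_j\xi_je_j$. Given $\xi$, let the sample have uniform design and $\|\eta-1/2\|_2\le\delta$. Then every function $R$ computed from the sample with $\|R\|_2\le1$ satisfies
\[
\E|\langle W,R\rangle|\le\sqrt{(8n\delta^2+2)/m}.
\]
\end{lemma}

\pf{Proof} The Kullback--Leibler divergence of one observation from the law with $\eta=1/2$ is at most $4\delta^2$. So the mutual information between $\xi$ and the sample is at most $4n\delta^2$. For fixed $R$, Bessel's inequality gives $\sum_j\langle e_j,R\rangle^2\le1/m$. Hence $\E_\xi e^{t|\langle W,R\rangle|}\le2e^{t^2/(2m)}$. The Donsker--Varadhan inequality gives
\[
t\,\E|\langle W,R\rangle|\le4n\delta^2+\log2+t^2/(2m).
\]
Optimize over $t>0$. \done

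\begin{lemma}\label{product}
Let $d\ge2$ be fixed, let $X$ be uniform, and put
\[
\eta_\xi(x)=\frac12+\frac\delta2\prod_{\alpha=1}^du_\alpha(x_\alpha),\qquad u_\alpha=\sum_{j=1}^k\xi_{\alpha j}\psi_j,\qquad\delta=\kappa k^{-s}.
\]
Then $\AR^*\ge c\delta$ for all signs $\xi$. Let $\Lambda$ be the likelihood ratio of the uniform mixture over $\xi$ against $\eta=1/2$. Under $\eta=1/2$, let $\Lambda_D$ be its projection onto sums of functions of at most $D$ observations. Then
\begin{equation}
\mathrm{var}(\Lambda_D)\le\sum\nolimits_{j=1}^D\big(en\delta^2j^{d/2-1}k^{-d/2}\big)^j. \label{lowdeg}
\end{equation}
\end{lemma}

\pf{Proof} The variables $u_\alpha(X_\alpha)$ are independent and centered, and their common law depends only on $\psi$. Put $B_\alpha=1\{u_\alpha>t\}$ with $0<t<1$, and $S=\sum_\alpha B_\alpha$. Then $R_S=H(S)$, where $H(l)=\Pr(S>l)-\Pr(S<l)$. For any function $g$ we have $\E u_\alpha g(B_\alpha)=\E(u_\alpha B_\alpha)\{g(1)-g(0)\}$. So (\ref{ar}) gives
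\[
\AR(S)=2\delta\,\{\E(u_1B_1)\}^d\sum\nolimits_{l=0}^d(-1)^{d-l}\binom dlH(l).
\]
As $t\uparrow1$, $H(0)\to0$ and $H(l)\to-1$ for $l\ge1$. Hence the sum tends to $(-1)^d$. Fix $t$ for which it is not zero. Then $S$ or $-S$ has AR at least $c\delta$.

Next, $\Lambda=\E_\xi\prod_i\{1+g_\xi(X_i,Y_i)\}$, where $g_\xi=\delta(2Y-1)\prod_\alpha u_\alpha$ is centered under $\eta=1/2$. Expanding the product gives its Hoeffding decomposition. With an independent copy $\xi'$ of $\xi$,
\[
\mathrm{var}(\Lambda_D)=\sum_{j=1}^D\binom nj\delta^{2j}\prod_{\alpha=1}^d\E\Big(\frac{\|\psi\|_2^2}{k}\sum_{l=1}^k\xi_{\alpha l}\xi'_{\alpha l}\Big)^j.
\]
By Khintchine's inequality each expectation is at most $(j/k)^{j/2}$ in absolute value. Finally, $\binom nj\le(en/j)^j$. \done

\pf{Proof of Theorem \ref{lower}}
(i) Put $k=\lceil n^{1/(2s+1)}\rceil$ and $\delta=\kappa\min(1,\sqrt d\,k^{-s})$. Let $X$ be uniform, and let
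\[
W=d^{-1/2}\sum\nolimits_{\alpha,j}\xi_{\alpha j}\psi_j(x_\alpha),\qquad\eta=1/(1+e^{-\delta W}).
\]
For each $\xi$ the variable $W(X)$ is symmetric, with $\|W\|_2=\|\psi\|_2$ and $\|W\|_4^4\le3$. So $p=1/2$. By (\ref{ar}), every score satisfies
\[
|\AR(S)-\delta\langle W,R_S\rangle|\le C\delta^3.
\]
For $S=-W$ and an independent copy $X'$ of $X$, the inequalities of Jensen and H\"older give
\[
\langle W,R_S\rangle=\E|W(X)-W(X')|/2\ge\|W\|_1/2\ge c_1>0.
\]
Thus $\AR^*\ge c_1\delta/2$ for small $\kappa$.

Now draw $\xi$ uniformly. Lemma \ref{info}, with $m=dk$ and $n\delta^2\le\kappa^2m$, gives $\E|\AR(\check S)|\le C\delta(\kappa+k^{-1/2})$. If $\kappa$ is small and $n$ is large, depending on $\gamma$, Markov's inequality gives $\Pr\{\AR(\check S)>c_1\delta/4\}\le\gamma$. This holds on average over $\xi$, and so for some $\xi$. Since $\delta\ge2^{-s}\kappa\varepsilon_n$, the first claim follows.

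Given a corridor of half-width $w$, choose among the finitely many scores $-W$ one with the largest area under its center curve. The true $-W$ orders firms as $-\eta$ does, so it attains $\AR^*$. When the corridor covers, the chosen score therefore has AR at least $\AR^*-8w$. The second claim follows from the first.

(ii) Apply Lemma \ref{product} to two coordinates, with $k=\lceil n^{1/(2s+1)}\rceil$ and $D=n$. Let the other predictors be independent and uniform. The chi-square divergence of the mixture from the law with $\eta=1/2$ is at most $\sum_{j\ge1}(e\kappa^2)^j$. So their total variation distance is at most $1/3$ for small $\kappa$. We have $\AR^*=0$ if $\eta=1/2$, and $\AR^*\ge c\delta$ for every $\eta_\xi$. Le Cam's two-point argument gives the claim.

(iii) Put $k=\lceil n^{1/(2s+d)}\rceil$ and $\delta=\kappa k^{-s}$. With uniform signs $\xi_j$, $j\in\{1,\ldots,k\}^d$, define
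\[
W=\sum\nolimits_j\xi_j\prod\nolimits_\alpha\psi_{j_\alpha}(x_\alpha),\qquad\eta=1/2+\delta W,\qquad f=1+\zeta(x_1)W/2.
\]
Here $\zeta$ takes independent uniform signs on $T$ equal intervals. Since $\int W\,dx_2=0$, the function $f$ is a density and $X_1$ is uniform. Fix $n$ and let $T\to\infty$. Then $p\to1/2$ in probability. For $S=-\zeta(x_1)$ we have $R_S=(\zeta-\int\zeta)/2$. So in probability
\[
\AR(S)\to\delta\|W\|_2^2=\delta\|\psi\|_2^{2d}.
\]

With probability at least $1-n^2/T$, the first coordinates of the observations lie in distinct intervals. On this event the product of their design densities has mean $1$ over $\zeta$. So the joint law of $\xi$ and the sample converges in total variation to the law with uniform design.

Given $\xi$ and the sample, at least $T-n$ of the signs of $\zeta$ remain independent and uniform. The last numerator in (\ref{ar}), for $\check S$, differs from its value under uniform design by integrals of $\zeta(x_1)$, $\zeta(x_1')$ and $\zeta(x_1)\zeta(x_1')$ against functions bounded by $1$. These functions are determined by $\xi$ and the sample. So the integrals have conditional second moments $O(1/T+n^2/T^2)$.

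Consequently $\E\,\AR(\check S)$ converges to its value under uniform design. By Lemma \ref{info} with $m=k^d$, that value is at most $C\delta(\kappa+k^{-d/2})$. Take $\kappa$ small, then $n$ large, and then $T$ large. \done

\subsection{Polynomial time}

\pf{Proof of Theorem \ref{compute}}
(i) We unfold functions into matrices, as in tensor PCA \cite{RM}. Put $d_1=\lceil d/2\rceil$. Regard a function on $[0,1]^d$ as an integral kernel whose rows are indexed by the first $d_1$ coordinates and whose columns are indexed by the others. Write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for its operator and nuclear norms. Put
\[
k=\lceil(n/\log^3n)^{1/(2s+d_1)}\rceil,\qquad T=nk,\qquad b=\lceil\log_2(T^{d_1}+1)\rceil.
\]
A bar denotes averaging over the $T^d$ equal cells. Let $\mathcal K$ be the convex set of functions $g=\bar g$ with $0\le g\le1$ and $\|g\|_*\le b$.

We claim that $\overline{1_A}\in\mathcal K$ for every $A\in\cA$. Draw one uniform point in each of the $T$ intervals of each axis, and evaluate the components of the score at these points. This writes $\overline{1_A}$ as a mean of kernels of the form $1\{u(\text{row})\le v(\text{column})\}$, which are constant on cells. After passing to ranks, each of them equals $1\{i(\text{row})<j(\text{column})\}$, with integers $i,j$ of $b$ binary digits.

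Split this indicator according to the first digit at which $i$ and $j$ differ. This is the dyadic decomposition of a triangular matrix, see \cite{KP}. Each of the $b$ parts is a sum of indicators of rectangles $E_l\times F_l$, indexed by the common leading digits. The $E_l$ are disjoint, and so are the $F_l$. So the nuclear norm of each part is at most $\sum_l\sqrt{|E_l||F_l|}\le1$. The claim follows.

Compute $\tilde f_y$ from one half of the sample. In orthonormal spline bases it is a mean of independent matrices $1\{Y_i=y\}v_iv_i'^{\top}$, with $|v_i|^2\le Ck^{d_1}$ and $|v_i'|^2\le Ck^{d_1}$. By (A2), $\E v_iv_i^\top\le MI$ and $\E v_i'v_i'^\top\le MI$. So the norm of each centered summand and both of its matrix variances are at most $Ck^{d_1}$. The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} gives, with probability at least $1-1/n$,
\[
\max_y\|\tilde f_y-\Pi f_y\|_{\rm op}\le C\sqrt{k^{d_1}\log n/n}+Ck^{d_1}\log n/n\le Ck^{-s}/\log n.
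\]
By duality of the two norms and (\ref{bias}),
\[
\sup\nolimits_{g\in\mathcal K}|\langle\tilde f_y-f_y,g\rangle|\le b\,\|\tilde f_y-\Pi f_y\|_{\rm op}+L\sqrt d\,k^{-s}\le Ck^{-s}.
\]
The fine cells refine the spline cells. The inequalities of Poincar\'e and of Markov for polynomials give $\|\Pi f_y-\overline{\Pi f_y}\|_2\le Ck/T$. Hence
\[
|\langle f_y,1_A-\overline{1_A}\rangle|\le\|f_y-\bar f_y\|_2\le Ck^{-s}+C/n.
\]

Let $g_\lambda$ maximize $\langle\tilde f_1-\lambda(\tilde f_0+\tilde f_1),g\rangle$ over $\mathcal K$ within $1/n$. This is a semidefinite program of polynomial size. The claim and the last two displays give $\E\{(Y-\lambda)g_\lambda(X)\}\ge\Psi(\lambda)-Ck^{-s}$ for all $\lambda\in[0,1]$. Apply Lemma \ref{merge} to the other half of the sample.

(ii) Choose $t$ with $s/\min(a,1/2)<t<2s+d/2$. Put $n=\lceil k^t\rceil$ and $\delta=\kappa k^{-s}$. Then $n^{-a}+n^{-1/2}=o(\delta)$. Also $2n\delta^2\le k^{d/2-c}$ for some $c>0$ and all large $k$.

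Take $m=2n$ XOR observations $(J,Z)$. For each of them draw independent uniform variables $U_1,\ldots,U_d$, and a sign $Z'$ with $\E(Z'|U,J,Z)=\prod_\alpha\psi(U_\alpha)$. Set
\[
X_\alpha=(J_\alpha-1+U_\alpha)/k,\qquad Y=(1+ZZ')/2.
\]
Then $X$ is uniform. Under the null hypothesis $\eta=1/2$, and every score has AR zero. Under the alternative $\eta$ is the function $\eta_\xi$ of Lemma \ref{product}. So the score computed from the first $n$ observations has AR at least $c\delta/2$ with probability tending to one. The empirical AR on the other $n$ observations has error $O_p(n^{-1/2})$. Comparing it with $c\delta/4$ is a consistent test that runs in polynomial time. \done

For these parameters the right side of (\ref{lowdeg}) tends to zero when $D$ is a small power of $n$. So, without any conjecture, no sum of functions of at most $D$ observations has means under the two hypotheses that differ by a fixed multiple of its null standard deviation. This is the usual low-degree evidence for hardness, see \cite{KWB}.

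\end{document}
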